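# The price of not knowing the demicontractivity constant in the split variational inequality and fixed point problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Self-adaptive methods for the split variational inequality and fixed point problem use neither the operator norm nor any Lipschitz constant, but they still use the demicontractivity constant $\gamma$. We determine the cost of doing without it, for solvable problems with a Lipschitz pseudomonotone operator and exact evaluations. Let $R$ be the initial distance to the solution set and let $N=4R^2/((1-\gamma)\varepsilon)^2$. If $\gamma$ is known, $\lceil N\rceil$ evaluations produce a point with residual at most $\varepsilon$. We give two algorithms that know no constant of the problem. The first needs $N$ evaluations up to a factor arbitrarily close to one, plus $O(\log^4\frac{2}{1-\gamma})$. The second needs $O(N+\log\log\frac{4}{1-\gamma})$ evaluations, which is the optimal worst-case order for deterministic methods in infinite dimension. Under the usual demiclosedness and weak continuity assumptions, we also obtain a constant-free, strongly convergent method for strongly monotone Lipschitz variational inequalities over the solution set. For Lipschitz convex minimization with exact subgradients, the algorithms attain the optimal rate, after a short initial phase, without knowing the distance to a minimizer and without a logarithmic factor.

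*Key words and phrases:* Split variational inequality and fixed point problem, demicontractive mapping, parameter-free algorithm, oracle complexity, subgradient method.

*2020 Mathematics Subject Classification:* 47J25, 49J40, 90C25, 90C60.

## 1. Introduction

Let $A$ be a bounded linear operator between real Hilbert spaces $\mathcal H_1$ and $\mathcal H_2$, and let $C\subset\mathcal H_1$ be nonempty, closed and convex. Given $F:\mathcal H_1\to\mathcal H_1$ and $T:\mathcal H_2\to\mathcal H_2$, the split variational inequality and fixed point problem (SVIFPP) asks for a point of
$$\Omega=\{p\in C:\ \langle F(p),x-p\rangle\ge0\ \ \forall x\in C,\quad T(Ap)=Ap\}.\tag{1.1}$$
We call the case $C=\mathcal H_1=\mathcal H_2$, $F=0$, $A=I$ the *plain fixed point problem*. A strongly monotone mapping $S$ selects one point of $\Omega$ through the problem
$$\text{find }x^*\in\Omega\text{ such that }\langle S(x^*),x-x^*\rangle\ge0\quad\forall x\in\Omega.\tag{1.2}$$
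The usual hypothesis on $T$ is that it is $\gamma$-demicontractive for some $\gamma\in[0,1)$, see [14, 17]. With $\theta=(1-\gamma)/2$, this is equivalent to
$$\langle T(u)-u,\ q-u\rangle\ge\theta\|T(u)-u\|^2\quad\forall u\in\mathcal H_2,\ \forall q\in\operatorname{Fix}(T).\tag{1.3}$$

Hai, Van and Anh [13] solved (1.2) with step sizes that depend on $\|A\|$, on the Lipschitz constant of $F$ and on $\gamma$. Anh [1] combined a norm-free step of the type found in [6, 15] with a self-adaptive form of Tseng's method [20]. His algorithm needs no constant of $A$, $F$ or $S$. It still needs $\gamma$, because its relaxation parameters $\rho_n$ must stay in a compact subset of $(0,1-\gamma)$. This restriction is easy to miss: the experiment in [1, Example 4.1] takes $\rho_n=0.99$ although $1-\gamma=2/3$.

This last constant is of a different kind. A Lipschitz or cocoercivity constant can be tested on two computed points and found by backtracking, as in [9]. Inequality (1.3) involves an unknown fixed point, so it cannot be tested in that way. No sequence $\{\rho_n\}$ fixed in advance has the right rate for all $\gamma$ (Example 4.1). Running many guesses of $\gamma$ separately multiplies the work by a factor that is unbounded as $\gamma\to1$.

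In Section 2 we turn one evaluation of the data at $x$ into a vector $b$. Its norm, the *residual*, controls the violation of both conditions in (1.1). For the plain fixed point problem, $b=T(x)-x$. If $\gamma$ is known, the iteration $x^{k+1}=x^k+\theta b^k$ decreases $\|x^k-p\|^2$ by at least $\theta^2\|b^k\|^2$ for every $p\in\Omega$. It therefore meets a residual at most $\varepsilon$ within $\lceil N\rceil$ evaluations, where, for $x^0\notin\Omega$,
$$N=\frac{R^2}{\theta^2\varepsilon^2},\qquad R=\operatorname{dist}(x^0,\Omega).\tag{1.4}$$
In infinite dimension no deterministic method improves this count in the worst case (Theorem 4.1).

Assume that $\Omega\neq\emptyset$ and that $F$ is Lipschitz continuous and pseudomonotone on $C$. We prove the following for methods that know neither $\gamma$ nor any other constant.

- **The leading constant can be kept.** For each $\delta\in(0,1/4]$, Algorithm 3.1 needs at most $(1-3\delta)^{-2}N+O_\delta(\log^4\frac2{1-\gamma})$ evaluations.
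- **The optimal order is $N+\log\log\frac4{1-\gamma}$.** Algorithm 3.2 attains it up to an absolute factor. Theorem 4.1 gives the matching deterministic lower bound.
- **Problem (1.2) needs no constants.** Under the assumptions of [1], Algorithm 3.3 converges strongly to $x^*$, with residual $o(n^{-1/2})$ after $n$ evaluations.

Not knowing $\gamma$ means not knowing a length scale, and the same difficulty is central to parameter-free convex optimization. For a convex $G$-Lipschitz function with a minimizer at known distance $R$, the optimal error after $n$ subgradient evaluations is $GR/\sqrt n$ [11]. For unknown $R$, the closest results are these.

- Carmon and Hinder [3] lose the square root of a double logarithm of the uncertainty in $R$. They also showed that some loss is unavoidable for noisy subgradients [4].
- The methods of [8, 16] lose logarithmic factors in their non-asymptotic bounds. The asymptotic bound of [8] has no such factor, but it holds only from an index that depends on the function.
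- The method of Drori and Taylor [10] loses nothing, but it requires an exact line search and a suitably orthogonal subgradient in every iteration.

Corollary 3.2 shows that, with exact subgradients, the double logarithm only affects the length of an initial phase. To our knowledge this is new.

Several of our tools are borrowed. Letting many step sizes share one evaluation at a tilted average is an idea of MetaGrad [12]. Lemma 2.2 is a quadratic potential argument in the tradition of Blackwell [2] and of max-weight scheduling [19]. Restarts on geometric blocks come from adaptive online learning [7], and binary search with one-sided errors goes back to [18]. We add a weighting rule that tolerates unbounded gains, and a search over scales in which misleading answers are paid for by progress towards the solution.

Section 2 contains the assumptions and the lemmas. Section 3 presents the algorithms, their analysis and two corollaries. Lower bounds and an example follow in Section 4.

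## 2. Preliminaries

We write $s_+=\max\{s,0\}$ and denote by $P_D$ the projection onto a nonempty closed convex set $D$. For $p\in D$ we have $\langle x-P_D(x),p-P_D(x)\rangle\le0$, and hence
$$\|P_D(x)-p\|^2\le\|x-p\|^2-\|x-P_D(x)\|^2.\tag{2.1}$$

Whenever we speak of the SVIFPP, we assume that $\Omega\ne\emptyset$ and that the following hold.

**(H1)** $F$ is $L$-Lipschitz continuous on $\mathcal H_1$, with $L>0$. It is pseudomonotone on $C$: for $x,y\in C$, $\langle F(x),y-x\rangle\ge0$ implies $\langle F(y),y-x\rangle\ge0$.

**(H2)** $T$ satisfies (1.3) with $\theta=(1-\gamma)/2$ and $\gamma\in[0,1)$.

The set $\Omega$ is then closed and convex. The remaining assumptions of [1] are needed only for problem (1.2).

**(H3)** If $u^k\rightharpoonup u$ and $T(u^k)-u^k\to0$, then $T(u)=u$. If $x^k\rightharpoonup\bar x$ and $z^k\rightharpoonup\bar z$, then $\limsup_k\langle F(x^k),y-z^k\rangle\le\langle F(\bar x),y-\bar z\rangle$ for all $y\in C$.

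**(H4)** $S$ is $\eta$-strongly monotone and $\kappa$-Lipschitz continuous on $\mathcal H_1$.

The next definition packages the two lower-level steps of [1]. See [5] for the geometry behind the first one.

**Definition 2.1.** *We keep a number $\mu$, initially equal to $1$. An* evaluation *at $x\in\mathcal H_1$ consists of the following operations.*

1. *Compute $v=T(Ax)-Ax$. Put $b'=\dfrac{\|v\|^2}{\|A^*v\|^2}A^*v$ if $A^*v\neq0$, and $b'=0$ otherwise.*
2. *Compute $z=P_C(x-\mu F(x))$. While $\mu\|F(z)-F(x)\|>\frac12\|z-x\|$, halve $\mu$ and recompute $z$. Put $b''=z-x-\mu(F(z)-F(x))$.*
3. *Return the longer of $b'$ and $b''$, and call it $b$.*

A halving requires $\mu L>1/2$, so $\mu\ge\mu_*:=\min\{1,1/(4L)\}$ at all times. An entire run thus contains at most $\log_2(1/\mu_*)$ halvings. Apart from these, an evaluation uses each of $A$, $A^*$, $T$, $P_C$ once and $F$ twice.

**Lemma 2.1.** *Every evaluation satisfies*
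$$\langle b,p-x\rangle\ge\theta\|b\|^2\quad\forall p\in\Omega,\tag{2.2}$$
$$\|T(Ax)-Ax\|\le\|A\|\,\|b\|,\qquad\|x-P_C(x-\mu F(x))\|\le2\|b\|.\tag{2.3}$$
*If (H3) holds, $x^k\rightharpoonup\bar x$, and the evaluations at $x^k$ return $b^k\to0$, then $\bar x\in\Omega$.*

**Proof.** Let $p\in\Omega$. By (1.3), $\langle A^*v,p-x\rangle\ge\theta\|v\|^2$. Hence $A^*v=0$ only if $v=0$, and $b'$ satisfies (2.2). From $\|A^*v\|\le\|A\|\|v\|$ we get $\|v\|\le\|A\|\|b'\|$.

The projection inequality gives $\langle z-x+\mu F(x),p-z\rangle\ge0$, and pseudomonotonicity gives $\langle F(z),p-z\rangle\le0$. Therefore $\langle b'',p-z\rangle\ge0$, and
$$2\langle b'',p-x\rangle\ge2\langle b'',z-x\rangle=\|b''\|^2+\|z-x\|^2-\mu^2\|F(z)-F(x)\|^2\ge\|b''\|^2 .$$
Since $\theta\le1/2$, the vector $b''$ satisfies (2.2) as well. Also $\|b''\|\ge\frac12\|z-x\|$, which completes (2.3).

For the last claim, (2.3) and (H3) give $T(A\bar x)=A\bar x$. The corresponding projections $z^k\in C$ satisfy $z^k-x^k\to0$, so $\bar x\in C$. For $y\in C$,
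$$\langle F(x^k),y-z^k\rangle\ge-\mu_*^{-1}\|x^k-z^k\|\,\|y-z^k\|\to0,$$
and (H3) yields $\langle F(\bar x),y-\bar x\rangle\ge0$. ∎

The following rule divides attention among countably many candidates. The counter $d_j$ measures how far candidate $j$ has fallen behind.

**Definition 2.2** (counter rule). *Fix $\delta\in(0,1/2]$, a countable set $J$, and numbers $\omega_j>0$ with $\sum_{j\in J}\omega_j\le1$. Start with $d_j^0=0$. In round $t=0,1,\dots$ put*
$$W_t=\sum_{j\in J}\omega_j^2d_j^t,\qquad I_t=\{j\in J:\ \delta\,\omega_j^2(d_j^t)^2>W_t\}.$$
*Let $\pi^t$ be the probability vector supported on $I_t$ with $\pi_j^t$ proportional to $\omega_j^2d_j^t$. If $I_t=\emptyset$, let $\pi^t$ be the unit mass at a fixed index. Then numbers $y_j^t\ge0$ are received, subject only to*
$$\sum_j\pi_j^ty_j^t\ge1,\tag{2.4}$$
*and the counters become $d_j^{t+1}=(d_j^t-y_j^t)_++1-\delta$.*

Each $I_t$ is finite, because $d_j^t\le t$ and $\{\omega_j\}$ is summable. The update implies
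$$d_j^{t+m}\ge(1-\delta)m-\sum_{\tau=t}^{t+m-1}y_j^\tau\qquad\forall t,m\ge0.\tag{2.5}$$

**Lemma 2.2.** *For every $n\ge1$,*
$$\sum_j\omega_j^2(d_j^n)^2+\frac\delta2\sum_{t<n}W_t\le\frac{3n}{\delta^2}.\tag{2.6}$$
*Consequently, for every $j\in J$,*
$$\sum_{t<n}(y_j^t)^2\ge(1-2\delta)^2n\qquad\text{whenever }n\ge3\delta^{-4}\omega_j^{-2}.\tag{2.7}$$

**Proof.** Fix a round and omit its index. Put
$$W'=\sum_{j\in I}\omega_j^2d_j,\qquad E=\sum_j\omega_j^2\big[d_j^2-(d_j-y_j)_+^2\big].$$
All terms of $E$ are nonnegative. We claim that $E\ge(2-\delta)W'$. This is clear if $I=\emptyset$. If $y_j>\delta d_j$ for some $j\in I$, that term alone is at least $(2-\delta)\delta\omega_j^2d_j^2>(2-\delta)W\ge(2-\delta)W'$. Otherwise (2.4) gives
$$E\ge\sum_{j\in I}\omega_j^2y_j(2d_j-y_j)\ge(2-\delta)W'\sum_j\pi_jy_j\ge(2-\delta)W'.$$

For $j\notin I$ we have $\omega_jd_j\le\sqrt{W/\delta}$, so $W-W'\le\sqrt{W/\delta}$. In this round, the sum $\sum_j\omega_j^2d_j^2$ therefore increases by at most
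$$-E+2(1-\delta)W+1\le-\delta W+2\sqrt{W/\delta}+1\le-\frac\delta2W+\frac2{\delta^2}+1.$$
Summing over the rounds proves (2.6).

For $n$ as in (2.7), inequality (2.6) gives $d_j^n\le\sqrt{3n}/(\delta\omega_j)\le\delta n$. By (2.5), $\sum_{t<n}y_j^t\ge(1-2\delta)n$. The Cauchy–Schwarz inequality now gives (2.7). ∎

**Lemma 2.3** (see [21]). *Let $s_k\ge0$ and $\alpha_k\in(0,1)$ satisfy $s_{k+1}\le(1-\alpha_k)s_k+\alpha_kv_k$ for all large $k$. If $\sum_k\alpha_k=\infty$ and $\limsup_kv_k\le0$, then $s_k\to0$.*

## 3. The algorithms and convergence analysis

The first algorithm keeps one copy $x_j$ of the iterate for each guess $\theta_j$ of $\theta$. All copies share a single evaluation per iteration.

**Algorithm 3.1.**

**Step 0.** Choose $\delta\in(0,1/4]$, a closed convex set $D\subset\mathcal H_1$ (by default $D=\mathcal H_1$) and $x^0\in D$.

**Step 1.** For $j\in\mathbb Z$ put $\theta_j=(1-\delta)^j$, $\omega_j=(|j|+3)^{-2}$ and $x_j^0=x^0$. Start the counter rule with these $\omega_j$ and this $\delta$. Put $k=0$.

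**Step 2.** Obtain $b^k$ by an evaluation at
$$x^k=\frac{\sum_j\pi_j^k\theta_j^{-1}x_j^k}{\sum_j\pi_j^k\theta_j^{-1}}.$$
Stop if $b^k=0$.

**Step 3.** For each $j$ with $\pi_j^k>0$ compute
$$y_j^k=\Big(1-\frac{\langle b^k,x_j^k-x^k\rangle}{\theta_j\|b^k\|^2}\Big)_+,\qquad x_j^{k+1}=P_D\big(x_j^k+\theta_jy_j^kb^k\big).$$
For the other $j$ put $y_j^k=0$ and $x_j^{k+1}=x_j^k$.

**Step 4.** Update the counters, increase $k$ by one and return to Step 2.

At any time only finitely many copies have moved, and all the others share one counter value. The analysis uses nothing about $b^k$ except an inequality of the form (2.2), so we state it for arbitrary vectors and any $\theta>0$. Put
$$n_0(\theta,\delta)=3\delta^{-4}\big(4+\delta^{-1}|\ln\theta|\big)^4 .$$

**Theorem 3.1.** *Let $\theta>0$, $p\in D\setminus\{x^0\}$ and $n\ge n_0(\theta,\delta)$. If the vectors supplied to Algorithm 3.1 satisfy $\langle b^k,p-x^k\rangle\ge\theta\|b^k\|^2$ for $k<n$, then*
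$$\min_{k<n}\|b^k\|<\frac{\|x^0-p\|}{(1-3\delta)\,\theta\sqrt n}.\tag{3.1}$$
*In particular, for the SVIFPP with $D=\mathcal H_1$ and for every $\varepsilon>0$, a residual at most $\varepsilon$ occurs within $\lceil\max\{(1-3\delta)^{-2}N,\ n_0(\theta,\delta)\}\rceil$ evaluations.*

**Proof.** We may assume that $b^k\ne0$ for $k<n$. The definition of $x^k$ gives $\sum_j\pi_j^k\theta_j^{-1}(x_j^k-x^k)=0$. Hence
$$\sum_j\pi_j^ky_j^k\ge1-\frac1{\|b^k\|^2}\Big\langle b^k,\sum_j\pi_j^k\theta_j^{-1}(x_j^k-x^k)\Big\rangle=1,$$
which is (2.4). Since also $\sum_j\omega_j\le\frac19+\frac23<1$, Lemma 2.2 applies.

Let $j$ be the least integer with $\theta_j\le\theta$. Then $\theta_j>(1-\delta)\theta$ and $|j|\le1+|\ln\theta|/\delta$, so $n\ge3\delta^{-4}\omega_j^{-2}$. If $\pi_j^k>0$, then $x_j^k+\theta_jy_j^kb^k$ is the projection of $x_j^k$ onto the half-space
$$\{x:\ \langle b^k,x-x^k\rangle\ge\theta_j\|b^k\|^2\},$$
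which contains $p$. Two applications of (2.1) give
$$\|x_j^{k+1}-p\|^2\le\|x_j^k-p\|^2-\theta_j^2(y_j^k)^2\|b^k\|^2.\tag{3.2}$$
This also holds if $\pi_j^k=0$. Summing (3.2) and using (2.7), we obtain
$$(1-\delta)^2\theta^2\,(1-2\delta)^2\,n\,\min_{k<n}\|b^k\|^2\le\|x^0-p\|^2 .$$
As $(1-\delta)(1-2\delta)>1-3\delta$, this proves (3.1).

For the SVIFPP take $p=P_\Omega(x^0)$ and use (2.2). If $p=x^0$, then (2.2) gives $b^0=0$. ∎

To reach a double logarithm we first locate the unknown scale by bisection. The next algorithm uses directions only: at each point that it chooses, it receives a unit vector $a$. One kind of answer proves that the trial scale is small. The other kind suggests that it is large, but may be misleading. The search direction $w$ is chosen so that there cannot be many misleading answers.

**Algorithm 3.2.**

**Step 0.** Choose $x^0\in\mathcal H_1$, an integer $M\ge2$ and $h>0$. Put
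$$\nu=2^{18}M,\qquad\sigma=\sqrt{4M+\nu},\qquad\lambda=2\sigma^2,\qquad m_i=4^{i+7}\quad(i\ge1).$$
Make one pass through Steps 1–5 with $s=0$ and another with $s=1$. Abandon a pass if its list or its set $V$ becomes empty.

**Step 1.** Put $B_k=h\sigma\lambda^{s+2(k-2^M)}$ for $k=0,\dots,2^M$. Start a list of intervals with the single entry $(0,2^M]$. Below, $(l,k]$ always denotes the current first entry. Start the counter rule with $J=\{1,2,\dots\}$, $\omega_i=2^{-i}$ and $\delta=1/2$. Put $t=0$.

**Step 2.** For each $i$ such that $m_i$ divides $t$, reset $w_i$ to $P_V(0)$, where
$$V=\{w:\ \langle a^\tau,w\rangle\ge1\text{ for all }\tau<t\text{ with }k_\tau\le l\}.$$
Then put $w=\sum_i\pi_i^tw_i$.

**Step 3.** Obtain the unit vector $a$ at $x^0+B_kw$. If $\langle a,w\rangle>1/2$, delete the first entry of the list and repeat Step 3.

**Step 4.** Record $a^t=a$ and $k_t=k$. Put $y_i^t=2(1-\langle a,w_i\rangle)_+$ if $\pi_i^t>0$, and $y_i^t=0$ otherwise. Replace each $w_i$ by $w_i+\frac12y_i^ta$ and update the counters. If $k-l>1$, replace $(l,k]$ by its two halves, the left one first. Increase $t$ by one, and return to Step 2 if $t<\nu$.

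**Step 5.** Run Algorithm 3.1 from $x^0$ with $\delta=1/4$ for $\lceil\max\{16M,\ 768(4+8\ln\lambda)^4\}\rceil$ iterations. At each of its points, obtain the unit vector $a$ and supply $b=B_ka$.

**Theorem 3.2.** *There are absolute constants $c_0,c_1$ with the following properties.*

*(i) Algorithm 3.2 asks for at most $c_0M$ vectors. If $p\in\mathcal H_1$ and $r>0$ satisfy*
$$\|p-x^0\|^2\le Mr^2,\qquad2^{-2^M}h\le r\le h,$$
*then at one of the chosen points $x$ the received vector violates*
$$\langle a,p-x\rangle\ge r.\tag{3.3}$$

*(ii) For the SVIFPP and $\varepsilon>0$, run Algorithm 3.2 for $M=2,4,8,\dots$ with $h=\varepsilon/2$ and $a=b/\|b\|$, and stop as soon as $\|b\|\le\varepsilon$. The number of evaluations is at most*
$$c_1\Big(N+\log_2\log_2\frac4{1-\gamma}\Big).$$

**Proof.** Each round $t$ adds at most one entry to the list. So Steps 1–4 ask for at most $2\nu+1$ vectors per pass. Step 5 asks for $O(M)$ vectors, because $\lambda=O(M)$. This gives the count in (i). Condition (2.4) holds in Step 4, since $\sum_i\pi_i^ty_i^t\ge2(1-\langle a,w\rangle)\ge1$.

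Translate so that $x^0=0$, and suppose that (3.3) always holds. The first chosen point is $0$, so $p\ne0$. We reach a contradiction in five steps.

**Step 1. Choice of the pass.** Call an index $k$ *low* if $B_k\le r/(2\sigma)$, and *high* if $B_k\ge\sigma r$. In both passes the index $2^M$ is high. The index $0$ is low, because
$$B_0\le\frac h{2\sigma}\lambda^{2-2^{M+1}}\le\frac h{2\sigma}2^{-2^M}.$$
The endpoints of the open interval $(r/(2\sigma),\sigma r)$ have ratio $\lambda$. So this interval contains at most one of the numbers $h\sigma\lambda^m$, $m\in\mathbb Z$. In one of the two passes, therefore, every index is low or high. We consider that pass and denote its largest low index by $k^*$.

**Step 2. Invariants.** At a high index, (3.3) gives
$$B_k\langle a,w\rangle<\|p\|\le\sqrt M\,r\le B_k/2,$$
so no entry is deleted. The list always partitions $(l,2^M]$. It follows that the list is never empty and that $l\le k^*$ throughout.

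Put $u=2p/r$, so that $\|u\|^2\le4M$. At a low index, if $\|w\|\le\sigma$, then (3.3) gives $\langle a,p\rangle\ge r-B_k\sigma\ge r/2$, that is,
$$\langle a,u\rangle\ge1.\tag{3.4}$$
We check by induction on $t$ that $\|w_i\|^2\le4M+t\le\sigma^2$ for all $i$ in round $t$. The set $V$ involves only earlier rounds with low indices. So $u\in V$ by (3.4), and a reset gives $\|w_i\|^2\le4M$. A nonzero update increases $\|w_i\|^2$ by $1-\langle a,w_i\rangle^2\le1$. This completes the induction. Hence the pass is not abandoned, and (3.4) holds at every low index.

**Step 3. Runs of low rounds.** If $(k^*,k^*+1]$ ever becomes the first entry, it remains so. Suppose, in this step and the next, that it is not the first entry after the $\nu$ rounds.

Call round $t$ low or high according to $k_t$. Every high round halves the entry containing $k^*+1$, so there are at most $M$ high rounds. Round $0$ is high. The low rounds thus form at most $M$ *runs*, by which we mean maximal intervals $[\alpha,\beta)$ of consecutive low rounds. Define
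$$U_t=\{w:\ \langle a^\tau,w\rangle\ge1\text{ for all low rounds }\tau<t\},\qquad u^t=P_{U_t}(0).$$
These sets decrease and contain $u$. So $\|u^t\|^2$ is nondecreasing and at most $4M$.

A *block of order $i$* is an interval $[t,t+m_i)$ such that $m_i$ divides $t$. We claim that every such block contained in a run $[\alpha,\beta)$ satisfies
$$\frac14\sum_{\tau=t}^{t+m_i-1}(y_i^\tau)^2\le\|u^\beta\|^2-\|u^\alpha\|^2 .\tag{3.5}$$

To see this, note that a right endpoint stays in the list until $l$ reaches it. In the high round $\alpha-1$, the first entry had a high right endpoint. By that time, therefore, every earlier low round $\tau$ had $k_\tau\le l$. Since $l$ never decreases, the set $V$ used in round $t$ satisfies $U_\beta\subset V\subset U_\alpha$. By (2.1), the point $v=P_V(0)$ to which $w_i$ is reset satisfies
$$\|u^\beta-v\|^2\le\|u^\beta\|^2-\|v\|^2\le\|u^\beta\|^2-\|u^\alpha\|^2 .$$
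During the block, each nonzero update of $w_i$ is a projection onto a half-space containing $u^\beta$, and it moves $w_i$ by $y_i^\tau/2$. Summing (2.1) over the block proves (3.5).

**Step 4. Counting the rounds.** The runs shorter than $2m_1=2^{17}$ have total length at most $2^{17}M$. Any other run has length in $[2m_i,8m_i)$ for some $i$, and so it contains a block of order $i$. Choose one such block in each of these runs. Call the block *rich* if the sum of $y_i^\tau$ over it is at least $m_i/8$, and *poor* otherwise.

On a rich block, $\sum_\tau(y_i^\tau)^2\ge m_i/64$. By (3.5), the chosen rich blocks have total length at most $256\cdot4M$. Their runs have total length at most $2^{13}M$.

On the second half of a poor block, (2.5) gives $d_i^\tau\ge m_i/4-m_i/8=m_i/8$. The sum of $W_\tau$ over the block is therefore at least
$$4^{-i}\cdot\frac{m_i}2\cdot\frac{m_i}8=2^{10}m_i .$$
The chosen blocks are disjoint, and (2.6) gives $\sum_{\tau<\nu}W_\tau\le48\nu$. So the chosen poor blocks have total length at most $3\nu/64$. Their runs have total length at most $3\nu/8$.

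Adding the high rounds, we find
$$\nu\le M+2^{17}M+2^{13}M+\tfrac38\nu,$$
which is false for $\nu=2^{18}M$. Hence the bisection ends with $k=k^*+1$.

**Step 5. Conclusion.** For this $k$ we have $r\le B_k=\lambda^2B_{k^*}\le\lambda^2r$. By (3.3), the vectors $b=B_ka$ satisfy the hypothesis of Theorem 3.1 with the constant $r/B_k\in[\lambda^{-2},1]$ in place of $\theta$. The number $n$ of iterations is at least $n_0(r/B_k,1/4)$ and at least $16M$. So (3.1) gives
$$B_k<\frac{4B_k\|p\|}{r\sqrt n}\le B_k .$$
This contradiction proves (i).

For (ii), take $p=P_\Omega(x^0)$ and $r=\theta\varepsilon=(1-\gamma)h$. By (2.2), every evaluation with $\|b\|>\varepsilon$ satisfies (3.3). By (i), the method stops at the latest during the first run with $M\ge N$ and $M\ge\log_2\log_2\frac4{1-\gamma}$. Summing the geometric series of costs finishes the proof. ∎

We now return to problem (1.2). The hybrid steepest descent method [22] with vanishing relaxation parameters selects the limit, and Algorithm 3.1 restores the rate of the residual.

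**Algorithm 3.3.**

**Step 0.** Choose $z^0\in\mathcal H_1$. Put $\rho_k=(k+2)^{-1/2}$, $\varepsilon_k=(k+2)^{-1}$ and $k=0$.

**Step 1.** Obtain $b^k$ by an evaluation at $z^k$. Compute $t^k=z^k+\rho_kb^k$ and $z^{k+1}=t^k-\varepsilon_kS(t^k)$. Increase $k$ by one.

**Step 2.** If $k=2^m$ with $m\ge1$, do the following for $i=1,\dots,m$. Run Algorithm 3.1 from $z^k$ for $2^{m-i}$ iterations, with $\delta=1/4$ and $D=\{x:\|x-z^k\|\le1/i\}$. Call $i$ successful if this run meets a residual at most $1/(i\sqrt k)$. Output the corresponding point for the largest successful $i$ as $\hat x^m$. If no $i$ is successful, output $\hat x^m=z^k$.

**Step 3.** Return to Step 1.

**Theorem 3.3.** *Assume $\Omega\ne\emptyset$ and (H1)–(H4). Then $\{\hat x^m\}$ converges strongly to the unique solution $x^*$ of (1.2). The point $\hat x^m$ is produced within $n=3\cdot2^m$ evaluations, and its residual is $o(n^{-1/2})$.*

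**Proof.** We first show that $z^k\to x^*$, by the standard argument. Let $k$ be so large that $\rho_k\le\theta$, $\varepsilon_k\le\eta/\kappa^2$ and $\eta\varepsilon_k\le1/2$. By (2.2) and (H4),
$$\|t^k-x^*\|^2\le\|z^k-x^*\|^2-\theta\rho_k\|b^k\|^2,$$
$$\|z^{k+1}-x^*+\varepsilon_kS(x^*)\|^2\le(1-\eta\varepsilon_k)\|t^k-x^*\|^2 .$$
Hence $\|z^{k+1}-x^*\|\le(1-\eta\varepsilon_k/2)\|z^k-x^*\|+\varepsilon_k\|S(x^*)\|$, so $\{z^k\}$ and $\{t^k\}$ are bounded. The same two inequalities give
$$\|z^{k+1}-x^*\|^2\le(1-\eta\varepsilon_k)\|z^k-x^*\|^2+\varepsilon_kv_k,\qquad v_k=2\langle S(x^*),x^*-z^{k+1}\rangle-\frac{\theta\rho_k}{2\varepsilon_k}\|b^k\|^2 .$$

Suppose that $v_k\ge c>0$ along a subsequence. Since $\rho_k/\varepsilon_k\to\infty$, along it we have $b^k\to0$, and so $z^{k+1}-z^k\to0$. Along a further subsequence $z^k\rightharpoonup\bar x$, and $\bar x\in\Omega$ by Lemma 2.1. Then $c\le2\langle S(x^*),x^*-\bar x\rangle\le0$, which is absurd. Thus $\limsup_kv_k\le0$, and Lemma 2.3 gives $z^k\to x^*$.

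Fix $i$. For large $k=2^m$, the ball $D$ contains $x^*$ and $2^{m-i}\ge n_0(\theta,1/4)$. By Theorem 3.1, or by (2.2) if $z^k=x^*$, run $i$ meets a residual at most
$$\frac{4\cdot2^{i/2}\|z^k-x^*\|}{\theta\sqrt k}.$$
So $i$ is successful for all large $m$. The largest successful index $i_m$ therefore tends to infinity. Now $\|\hat x^m-z^k\|\le1/i_m$, and the residual of $\hat x^m$ is at most $1/(i_m\sqrt k)$. Up to this time, Step 1 has used $2^m$ evaluations and Step 2 fewer than $2^{m+1}$. ∎

Under an error bound, linear convergence also survives at an additive price.

**Corollary 3.1.** *Suppose that every evaluation of the SVIFPP satisfies $\operatorname{dist}(x,\Omega)\le K\|b\|$. Run Algorithm 3.1 with $\delta=1/4$ and a reference value $h$, initially $\|b^0\|$. Whenever an evaluation gives $\|b\|\le h/2$, skip the update, move all copies to the evaluated point, put $h=\|b\|$ and keep the counters. For $0<\varepsilon<\|b^0\|$, a residual at most $\varepsilon$ occurs within*
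$$n_0(\theta,1/4)+\Big(1+\frac{32K^2}{\theta^2}\Big)\Big\lceil\log_2\frac{\|b^0\|}\varepsilon\Big\rceil$$
*evaluations. Neither $K$ nor $\theta$ is used.*

**Proof.** At most $P=\lceil\log_2(\|b^0\|/\varepsilon)\rceil$ restarts are needed. Let $j$ be as in the proof of Theorem 3.1. Each phase begins within distance $Kh$ of $\Omega$, and its updates have $\|b^k\|>h/2$. By (3.2), the sum of $(y_j^k)^2$ over one phase is at most $4K^2/\theta_j^2\le8K^2/\theta^2$. If the first $P$ phases contain $n\ge n_0(\theta,1/4)$ updates, then (2.7) gives $n/4\le8PK^2/\theta^2$. ∎

The first two algorithms apply unchanged to convex minimization.

**Corollary 3.2.** *Let $f:\mathcal H_1\to\mathbb R$ be convex and $G$-Lipschitz continuous, with a minimizer $p$ at distance $R>0$ from $x^0$. At each chosen point supply $a=-g/\|g\|$, where $g$ is any subgradient, and stop if $g=0$. Let $f_n$ be the least value of $f$ at the first $n$ points.*

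*(i) Algorithm 3.1 with $b=a$ satisfies*
$$f_n-f(p)\le Gr_n,\qquad r_n=\frac R{(1-3\delta)\sqrt n},$$
*for every $n$ such that $n\ge n_0(r_n,\delta)$.*

*(ii) Run Algorithm 3.2 for $M=2,4,8,\dots$ with $h=2^{2^{M-1}}/\sqrt M$. Then*
$$f_n-f(p)\le\frac{2\sqrt{c_0}\,GR}{\sqrt n}\qquad\text{for every }n\ge8c_0\log_2\big(2+|\log_2R|\big).$$

*Neither method uses $G$, $R$ or $n$.*

**Proof.** If $f(x)-f(p)>Gr$, then $\langle-g,p-x\rangle\ge f(x)-f(p)>\|g\|r$, so (3.3) holds at $x$.

If (i) failed, Theorem 3.1 would apply with $\theta=r_n$, and (3.1) would read $1<1$.

For (ii), let $M$ be the largest power of two with $2c_0M\le n$. The run with this $M$ is completed within $n$ evaluations, and $M>n/(4c_0)$. The condition on $n$ then gives $|\log_2R|\le2^{M-1}$. So $r=R/\sqrt M$ lies in $[2^{-2^M}h,h]$. By Theorem 3.2(i), some chosen point has $f(x)-f(p)\le Gr$. ∎

**Remark 3.1.** We compare Corollary 3.2 with earlier bounds.

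i) The threshold in part (i) is polylogarithmic in $n$ and in $\max\{R,1/R\}$. The bound is within the factor $(1-3\delta)^{-1}$ of the exact minimax error for known $G$, $R$ and $n$ [11].

ii) In [3] the double logarithm multiplies the number of evaluations, whereas in part (ii) it is added. This does not conflict with the doubly logarithmic lower bound of [16], whose examples have $R$ doubly exponential in $n$.

## 4. Lower bounds and an example

This section concerns the plain fixed point problem in a Hilbert space $\mathcal H$. A deterministic method chooses each point as an arbitrary function of the values of $T$ seen so far. We call $T$ *$\gamma$-admissible* if it is Lipschitz continuous, satisfies (H2) and the first part of (H3), and has exactly one fixed point.

**Lemma 4.1.** *Let $z^1,\dots,z^n$ be distinct points, and let $b^1,\dots,b^n$ be nonzero vectors with $\langle b^k,p-z^k\rangle\ge\theta\|b^k\|^2$, where $\theta=(1-\gamma)/2$. Then some $\gamma$-admissible $T$ has fixed point $p$ and satisfies $T(z^k)=z^k+b^k$ for all $k$.*

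**Proof.** The inequality $\langle b,p-x\rangle\ge\theta\|b\|^2$ is equivalent to $\|2\theta b-(p-x)\|\le\|p-x\|$. So $2\theta b^k=p-z^k+\|p-z^k\|v^k$ with $\|v^k\|\le1$. Let $\varphi_k(x)=(1-\|x-z^k\|/\varrho)_+$, with $\varrho>0$ so small that the supports are disjoint. Define
$$T(x)=x+\frac1{2\theta}\Big(p-x+\|p-x\|\sum_k\varphi_k(x)v^k\Big).$$
This mapping is Lipschitz continuous, takes the required values, fixes $p$ and satisfies the inequality in (1.3) for $q=p$. Moreover,
$$2\theta\|T(x)-x\|\ge\big(1-\max_k\varphi_k(x)\big)\|p-x\|.$$
Suppose that $T(x^m)-x^m\to0$. Since $T$ is continuous and $b^k\ne0$, the points $x^m$ eventually stay a fixed distance away from every $z^k$. The last inequality then gives $x^m\to p$. This proves both demiclosedness and $\operatorname{Fix}(T)=\{p\}$. ∎

**Theorem 4.1.** *Let $\dim\mathcal H=\infty$ and $x^0\in\mathcal H$.*

*(i) Let $\gamma\in[0,1)$, $R>0$ and $n\ge1$. For every deterministic method there is a $\gamma$-admissible $T$, with fixed point at distance $R$ from $x^0$, for which the first $n$ residuals all equal $R/(\theta\sqrt n)$.*

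*(ii) Let $\varepsilon>0$, $\gamma_0\in[0,1)$ and $N_0\ge16$. Consider the mappings that, for some $\gamma\le\gamma_0$, are $\gamma$-admissible and have $N\le N_0$ in (1.4). On one of them, any given deterministic method needs at least*
$$\max\Big\{N_0,\ \log_2\log_2\frac4{1-\gamma_0}-1\Big\}$$
*evaluations to meet a residual at most $\varepsilon$.*

*Hence, by Theorem 3.2, the deterministic complexity of the class in (ii) is $\Theta\big(N_0+\log\log\frac4{1-\gamma_0}\big)$.*

**Proof.** Let $x^0=0$. We choose the answers adaptively, repeating the old answer at a repeated point. Lemma 4.1 then supplies $T$.

(i) This is the classical orthogonal construction; compare [11]. At the $k$-th point $z^k$, choose a unit vector $e_k$ orthogonal to $z^k,e_1,\dots,e_{k-1}$. If $z^k$ is new, answer $b^k=Re_k/(\theta\sqrt n)$. The point $p=Rn^{-1/2}\sum_{k\le n}e_k$ has norm $R$ and satisfies $\langle b^k,p-z^k\rangle=\theta\|b^k\|^2$ for all $k$.

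(ii) Apply (i) with $\gamma=0$ and $R=\varepsilon\sqrt{N_0}/2$. For $n<N_0$ the residuals exceed $\varepsilon$, which gives the first term.

For the second term, fix a unit vector $e$ and put $Q=1+\lfloor\log_4\frac1{1-\gamma_0}\rfloor$. Consider the $Q$ candidates
$$\theta_j=4^{-j}/2,\qquad p_j=4\theta_j\varepsilon\,e\qquad(0\le j<Q).$$
Each has $\gamma=1-2\theta_j\le\gamma_0$ and $N=16$. We answer with $b=\pm2\varepsilon e$. At a point $z$, candidate $j$ is consistent with this answer if
$$\pm\big(4\theta_j\varepsilon-\langle z,e\rangle\big)\ge2\theta_j\varepsilon .$$
Both signs fail only if $\langle z,e\rangle\in(2\theta_j\varepsilon,6\theta_j\varepsilon)$, and these intervals are disjoint. So if $m$ candidates remain, one of the two signs keeps at least $(m-1)/2$ of them.

After $n$ answers, at least $2^{-n}(Q+1)-1$ candidates remain. One therefore survives whenever $2^n<Q+1$, and all residuals so far equal $2\varepsilon$. Since $Q+1\ge\frac12\log_2\frac4{1-\gamma_0}$, the claim follows. ∎

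For the plain fixed point problem, the lower-level step of [1] is
$$x^{k+1}=x^k+\rho_k\big(T(x^k)-x^k\big).\tag{4.1}$$
The following example shows that no advance choice of $\rho_k\ge0$ can replace our algorithms.

**Example 4.1.** Let $x^\perp$ denote the rotation of $x\in\mathbb R^2$ by a right angle. For $\theta\in(0,1/2]$ define
$$T_\theta(x)=\begin{cases}x-x/\theta&\text{if }\|x\|\le\theta,\\[1mm] x+\dfrac{-\theta x+\sqrt{\|x\|^2-\theta^2}\;x^\perp}{\|x\|^2}&\text{if }\|x\|\ge\theta.\end{cases}$$
This continuous mapping has the unique fixed point $0$ and satisfies (1.3) with equality. As long as $\|x^k\|\ge\theta$, the residual in (4.1) equals $1$ and
$$\|x^{k+1}\|^2=\|x^k\|^2-2\theta\rho_k+\rho_k^2.\tag{4.2}$$

Suppose that, for one mapping $T_{\theta_1}$, the least of the first $n$ residuals is at most $c\|x^0\|/\sqrt n$ for all $n\ge n_1$ and all $x^0$. Put $s_n=\sum_{k<n}\rho_k$ and start with $\|x^0\|^2=\theta_1^2+2\theta_1s_n$. By (4.2) the first $n$ residuals equal $1$, so $n\le c^2(\theta_1^2+2\theta_1s_n)$. Hence $s_n\ge c'n$ for some $c'>0$ and all large $n$.

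Now take any $\theta\le\min\{c',1\}/2$. For large $n$,
$$\sum_{k<n}(2\theta\rho_k-\rho_k^2)\le s_n\Big(2\theta-\frac{s_n}n\Big)\le0,$$
so these sums are bounded above. By (4.2), the iterates for $T_\theta$ from a distant starting point never enter the disc of radius $\theta$. Their residual stays equal to $1$ forever.

## 5. Conclusion

The demicontractivity constant was the last datum required by the self-adaptive method of [1]. It can be dropped while keeping strong convergence and, up to any prescribed relative error, the optimal leading constant of the residual bound. The optimal deterministic complexity without it has order $N+\log\log\frac4{1-\gamma}$. The same argument removes the logarithmic factors from parameter-free Lipschitz convex minimization with exact subgradients.

Our bounds count exact evaluations and concern the best evaluated point. They do not count arithmetic or storage, and they give no rate for the distance to $x^*$. The numerical constants are large, and we make no claim about practical speed. The sharp leading constant and the double logarithm are obtained by two different algorithms. Whether one algorithm achieves $(1+\delta)N+O_\delta(\log\log\frac4{1-\gamma})$ remains open.

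## References

[1] **Anh T.V.,** *An algorithm for solving the variational inequality problem over the solution set of the split variational inequality and fixed point problem.* Received March 17, 2025.

[2] **Blackwell D.,** *An analog of the minimax theorem for vector payoffs.* Pacific J. Math. **6**, 1–8 (1956).

[3] **Carmon Y. and Hinder O.,** *Making SGD parameter-free.* Conference on Learning Theory (2022).

[4] **Carmon Y. and Hinder O.,** *The price of adaptivity in stochastic convex optimization.* Conference on Learning Theory (2024).

[5] **Cegielski A.,** *Strict pseudocontractions and demicontractions, their properties and applications.* arXiv:2307.07337 (2023).

[6] **Cui H. and Wang F.,** *Iterative methods for the split common fixed-point problem in Hilbert spaces.* arXiv:1410.6875 (2014).

[7] **Daniely A., Gonen A. and Shalev-Shwartz S.,** *Strongly adaptive online learning.* International Conference on Machine Learning (2015).

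[8] **Defazio A. and Mishchenko K.,** *Learning-rate-free learning by D-Adaptation.* International Conference on Machine Learning (2023).

[9] **Diakonikolas J.,** *Halpern iteration for near-optimal and parameter-free monotone inclusion and strong solutions to variational inequalities.* arXiv:2002.08872 (2020).

[10] **Drori Y. and Taylor A.B.,** *Efficient first-order methods for convex minimization: a constructive approach.* Math. Program. **184**, 183–220 (2020).

[11] **Drori Y. and Teboulle M.,** *An optimal variant of Kelley's cutting-plane method.* Math. Program. **160**, 321–351 (2016).

[12] **van Erven T. and Koolen W.M.,** *MetaGrad: multiple learning rates in online learning.* Advances in Neural Information Processing Systems **29** (2016).

[13] **Hai N.M., Van L.H.M. and Anh T.V.,** *An algorithm for a class of bilevel variational inequalities with split variational inequality and fixed point problem constraints.* Acta Math. Vietnam. **46**, 515–530 (2021).

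[14] **Hicks T.L. and Kubicek J.D.,** *On the Mann iteration process in a Hilbert space.* J. Math. Anal. Appl. **59**, 498–504 (1977).

[15] **López G., Martín-Márquez V., Wang F. and Xu H.K.,** *Solving the split feasibility problem without prior knowledge of matrix norms.* Inverse Probl. **28**, 085004 (2012).

[16] **Mishchenko K. and Defazio A.,** *Prodigy: an expeditiously adaptive parameter-free learner.* International Conference on Machine Learning (2024).

[17] **Moudafi A.,** *The split common fixed-point problem for demicontractive mappings.* Inverse Probl. **26**, 055007 (2010).

[18] **Rivest R.L., Meyer A.R., Kleitman D.J., Winklmann K. and Spencer J.,** *Coping with errors in binary search procedures.* J. Comput. System Sci. **20**, 396–404 (1980).

[19] **Tassiulas L. and Ephremides A.,** *Stability properties of constrained queueing systems and scheduling policies for maximum throughput in multihop radio networks.* IEEE Trans. Automat. Control **37**, 1936–1948 (1992).

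[20] **Tseng P.,** *A modified forward–backward splitting method for maximal monotone mappings.* SIAM J. Control Optim. **38**, 431–446 (2000).

[21] **Xu H.K.,** *Iterative algorithms for nonlinear operators.* J. London Math. Soc. **66**, 240–256 (2002).

[22] **Yamada I.,** *The hybrid steepest descent method for the variational inequality problem over the intersection of fixed point sets of nonexpansive mappings,* in: Inherently Parallel Algorithms in Feasibility and Optimization and Their Applications, North-Holland, Amsterdam, 2001, pp. 473–504.
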